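\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tail}{\overline\Phi}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal pixel size for detection of objects\\ by site percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The percolation method detects an object by pixelizing a noisy picture,
thresholding it and looking for a large black cluster. We determine how large
the pixels should be when the noise is Gaussian. At the right resolution the
method attains the sharp minimax detection boundary for every open connected
shape. For square and for generic smooth objects we find the exact second-order
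term and the asymptotically unique optimal resolution. For square objects, no
test improves on this term, whatever the sizes, shapes and thresholds of the
pixels. Each additional grey level iterates a logarithm in the second-order term
once more.

\smallskip\noindent
\textbf{Keywords:} image analysis, signal detection, pixelization, percolation,
minimax testing.
\end{abstract}

\section{Introduction}

In this paper, we find the resolution at which percolation detects objects best.
We also show that, at this resolution, no other use of a black-and-white picture
does better.

The detector of \citet{LW} works in three stages. An analogue picture is cut into
pixels, each pixel is thresholded to black or white, and an object is reported if
some black cluster is large. The detector runs in linear time and uses no
template of the object. Its authors discuss the choice of the threshold, take the
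pixelization as given, and regard a growing resolution as an advantage. At a fixed
exposure, however, smaller pixels are noisier. So how large should a pixel be? To
our knowledge, this has not been asked for the percolation detector.

The benchmark is well known. Let $Z$ be the signal-to-noise ratio of the whole
object, and let the screen have $R^2$ times its area. No test works at a fixed
fraction of $Z_0=\sqrt{2\log R^2}$. Scan statistics succeed at $(1+o(1))Z_0$ for
parametric shapes \citep{ADH05} and for thick blobs \citep{ACD}, and finer
asymptotics are available for rectangles \citep{SA}. The closest work to ours is
that of \citet{AG}. They studied the largest-cluster test on a given grid, and
found that for large squares and a fixed subcritical threshold it loses a
polynomial factor against the scan.

We show that this loss disappears when the grid is chosen well, and we compute
what remains. For a square object, the critical signal-to-noise ratio is
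\[
Z_0+(2+o(1))\,Z_0^{1/2}(\log Z_0)^{1/4},
\]
and the object should be about $Z_0^{1/2}(\log Z_0)^{-1/4}$ pixels wide. Most of
our effort goes into the lower bound. It holds for all tests and all partitions
of the screen, including those whose pixels are unequal, disconnected, or
thresholded at different levels. On square grids, the constant $2$ is replaced for
generic smooth objects by the square root of an $\ell^1$-perimeter. For fractal
boundaries the exponent changes.

Several of our ingredients are old. Thresholding at a well-chosen scale and then
searching for connected runs was used for filaments by \citet{ADH06}. Scoring
clusters by their grey values goes back to \citet{PT}. Quantization of a given
observation for testing is treated by \citet{Kassam} and \citet{Tsitsiklis}. We
also use the Peierls argument \citep{Grimmett} and the truncated second moment
method \citep{IS}.

Sections~\ref{frame} and~\ref{model} set up the problem. Section~\ref{thr}
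contains two estimates for thresholded pictures. The algorithm and the main
theorems are stated in Section~\ref{det}, and the theorems are proved in
Section~\ref{proofs}.

\section{Basic framework}\label{frame}

We choose units in which the object has area $1$ and the noise has intensity $1$.
Area is denoted by $|\cdot|$.

\begin{description}
\item[$\langle$A1$\rangle$] The screen is $[0,R]^2$. The object, if present, is a
translate $K+x$ lying in the screen. Here $K$ is a fixed bounded, open, connected
set with $|K|=1$, and $x$ is unknown.

\item[$\langle$A2$\rangle$] The analogue picture is
$dY=Z\,\one_{K+x}(z)\,dz+dW$, where $W$ is Gaussian white noise. If there is no
object, then $dY=dW$.

\item[$\langle$A3$\rangle$] The screen is partitioned into finitely many
measurable \emph{pixels} of positive area. Each pixel $Q$ has $q$ thresholds
$t_1<\dots<t_q$, which may depend on $Q$. We observe only its \emph{level}, the
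number of thresholds not exceeding $X_Q=Y(Q)/\sqrt{|Q|}$.
\end{description}

The partition and the thresholds together form a \emph{digitization}. It is
chosen in advance and may depend on $R$, $K$ and $Z$. The integer $q\ge1$ is
fixed, and $q=1$ gives a black-and-white picture. A \emph{square grid} is the
partition into $N\times N$ equal squares. Their side is $1/m$, where $m=N/R$, so
the object has the area of $m^2$ pixels.

\begin{remark}
On a square grid, $(m/Z)X_Q$ is the covered fraction of $Q$ plus normal noise of
standard deviation $\sigma=m/Z$. Apart from partly covered pixels, this is the
Gaussian model of \citet{LW}. If a picture is already pixelized, averaging over
blocks produces a coarser grid in linear time.
\end{remark}

\section{Statistical model}\label{model}

For a pixel $Q$, put
\[
a=|Q|,\qquad s=Z\sqrt a,\qquad f(x)=|Q\cap(K+x)|/a .
\]
Then $\int_{\mathbb R^2}f=1$. The variables $X_Q$ are independent. Their laws are
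$N(0,1)$ under the null hypothesis $\PP_0$, and $N(sf(x),1)$ under the alternative
$\PP_x$. On a square grid, $s=Z/m$.

All limits are taken as $R\to\infty$. The risk of a test is its probability of
false detection plus the supremum over $x$ of its probability of missing the
object. A sequence of tests is \emph{consistent} if the risk tends to $0$.
Detection is \emph{impossible} for a sequence of digitizations if the least risk
of a test based on the levels tends to $1$. In these lower bounds the test may
know $K$ and $Z$.

Write $\tail$ for the standard normal tail and $\log_q$ for the $q$ times iterated
logarithm. Define
\[
Z_0=\sqrt{2\log R^2},\qquad G=Z_0^{1/2}(\log_qZ_0)^{1/4},
\]
and, for large $s$,
\[
v_0(s)=s,\qquad v_j(s)=\sqrt{2\log v_{j-1}(s)}\quad(1\le j\le q).
\]
From $\tail(t)\le e^{-t^2/2}/(t\sqrt{2\pi})$ and by induction on $j$, we have
\begin{equation}\label{v}
\tail(v_j)\le\frac1{v_{j-1}v_j},\qquad\text{and}\qquad
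v_q(s)\sim\frac{G^2}{Z_0}\quad\text{if }s=Z_0^{1/2+o(1)}.
\end{equation}
Positive constants $c,C$ may depend on $K$ and $q$, and may change from line to
line.

\section{Thresholding and weighted clusters}\label{thr}

Consider a square grid with common thresholds. A pixel is \emph{black} if its
level is at least $1$, and \emph{white} otherwise. Black pixels sharing a side
belong to the same cluster.

\begin{definition}
A pixel of level $j\ge1$ has \emph{weight} $t_j^2/2$. The weight of a cluster is
the sum of the weights of its pixels.
\end{definition}

\begin{lemma}\label{null}
If $t_1\ge9q$, the $\PP_0$-probability that some cluster has weight at least $T$
is at most $N^2e^{-T}$.
\end{lemma}

\begin{proof}
At most $(4e)^k$ connected sets of $k$ pixels contain a given pixel, and each has
$q^k$ assignments of positive levels. An assignment of weight at least $T$ has
probability at most $e^{-T}(t_1\sqrt{2\pi})^{-k}$. Since
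$4eq/(t_1\sqrt{2\pi})<1/2$, summing over $k\ge1$ gives the claim.
\end{proof}

\begin{definition}
Fix a point of $K$, and let $y$ be the pixel containing the corresponding point of
$K+x$. A pixel is \emph{inner} if $f(x)=1$. A pixel $z$ is \emph{accessible}, with
constant $c_0>0$, if there is a path $z=z_0,z_1,\dots,z_n=y$ of side-adjacent
pixels such that, for each $j$, all pixels within lattice $\ell^\infty$-distance
$c_0j$ of $z_j$ are inner.
\end{definition}

\begin{lemma}\label{peierls}
Let inner pixels be white independently with probability $p\le1/16$. An accessible
pixel fails to be joined to $y$ by a black path with probability at most
$C(c_0)\,p$.
\end{lemma}

\begin{proof}
Declare all non-inner pixels of the plane white. Suppose that $z$ and $y$ are black
but not joined. By planar duality \citep{Kesten}, a white circuit, in which
diagonal steps are allowed, surrounds exactly one of them. The probability that
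there is such a circuit of inner pixels is at most $2\sum_{k\ge1}k(8p)^k$.

Any other such circuit passes through some $z_j$ and through a non-inner pixel. It
therefore contains a self-avoiding white path of $\lfloor c_0j\rfloor+1$ inner
pixels starting at $z_j$. This has probability at most
$\sum_{j\ge0}(8p)^{\lfloor c_0j\rfloor+1}$.
\end{proof}

\section{Object detection}\label{det}

First-order results will need no assumption on the boundary of $K$. For
second-order results we consider three classes of shapes.

\begin{description}
\item[$\langle$D1$\rangle$] $K$ is a unit square with sides parallel to the axes.

\item[$\langle$D2$\rangle$] $K$ is a $C^1$ domain, and the boundary points where
the tangent has rational or infinite slope form a set of length zero.

\item[$\langle$D3$\rangle$] $K$ is a quasidisc, and for some $\beta\in[1,2)$ the
$\delta$-neighbourhood of $\partial K$ has area of exact order $\delta^{2-\beta}$
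as $\delta\to0$.
\end{description}

Any $C^1$ domain satisfies $\langle$D2$\rangle$ after rotation by an angle outside
a countable set. The Koch snowflake satisfies $\langle$D3$\rangle$. In the first
two cases, let $\nu$ be the unit normal and put
\[
\Pi=\int_{\partial K}\bigl(|\nu_1|+|\nu_2|\bigr),\qquad
m_*=\frac{\sqrt\Pi\,Z_0}{2G}
   =\frac{\sqrt\Pi}{2}\,Z_0^{1/2}(\log_qZ_0)^{-1/4}.
\]
Thus $\Pi=4$ for the square and $\Pi=8/\sqrt\pi$ for the disc.

\medskip\noindent\textbf{Algorithm 1 (Detection).} The parameters are $N$, $s$ and
a false detection rate $\alpha$.
\begin{itemize}
\item Step 0. Compute the values $X_Q$ on the $N\times N$ grid.
\item Step 1. Threshold them at $t_j=s-v_j(s)$, $1\le j\le q$.
\item Step 2. Find the black clusters and their weights by depth-first search.
\item Step 3. Report an object if and only if some weight is at least
$T=\log(N^2/\alpha)$.
\end{itemize}

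For $q=1$ this is the detector of \citet{LW}, with critical cluster size
$2T/t_1^2$. Unless stated otherwise, we take $s=Z/m$ and $\alpha=1/Z_0$. The
probability of detection can only increase if the true object is brighter or
larger.

\begin{theorem}\label{main}
Assume $\langle$D1$\rangle$ or $\langle$D2$\rangle$, and let $Z=Z_0+\kappa G$ with
$\kappa>0$ fixed.
\begin{enumerate}
\item Algorithm 1 takes $O(N^2)$ steps. If $\kappa>\sqrt\Pi$, it is consistent for
a suitable $m\sim m_*$.
\item If $\kappa<\sqrt\Pi$, detection is impossible on every sequence of square
grids, with any thresholds.
\item If $m/m_*$ stays bounded away from $1$, there is a $\kappa>\sqrt\Pi$ for
which detection is impossible, with any thresholds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{universal}
Let $K$ be convex, and let $Z=Z_0+\kappa G$ with $0<\kappa<2$ fixed. Then detection
is impossible for every sequence of digitizations.
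\end{theorem}

For square objects, Algorithm 1 is therefore second-order optimal among all
digitizations and all tests. For discs, the best constant over all digitizations
lies between $2$ and $\sqrt\Pi<2.13$; we do not determine it.

\begin{theorem}\label{rough}
Consider square grids, and let $K$ be any shape allowed by $\langle$A1$\rangle$.
\begin{enumerate}
\item If $m\to\infty$ and $m/Z_0\to0$, Algorithm 1 is consistent at
$Z=(1+\varepsilon)Z_0$ for every $\varepsilon>0$.
\item If $m$ or $Z_0/m$ stays bounded, detection is impossible at
$Z=(1+\varepsilon)Z_0$ for some $\varepsilon>0$.
\item Assume $\langle$D3$\rangle$, and put
\[
G_\beta=Z_0^{1/(3-\beta)}(\log_qZ_0)^{(2-\beta)/(6-2\beta)}.
\]
Algorithm 1, with a suitable $m$, is consistent at $Z=Z_0+CG_\beta$. Detection is
impossible at $Z=Z_0+cG_\beta$, whatever $m$ and the thresholds are.
\end{enumerate}
\end{theorem}

\begin{remark}
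\citet{LW} assume that the object contains a square of side $\varphi\gg\log N$
pixels. For Gaussian noise of fixed variance $\sigma^2$, Theorem~\ref{rough} shows
that $\varphi\ge(2+\varepsilon)\sigma\sqrt{\log N}$ suffices after averaging over
blocks. Relative to the brightness of the object, our threshold is $1-v_1(s)/s$,
which tends to $1$.
\end{remark}

\begin{remark}
Under $\langle$D2$\rangle$, the constant $\sqrt\Pi$ can be reached without knowing
the size, shape or brightness of the object, if several digitizations are allowed.
Run Algorithm 1 for all $N=\lceil e^{\sqrt i}\rceil$, $i\ge1$, and all large
integers $s$, at rates $\alpha/(2i^2s^2)$. These rates sum to at most $\alpha$.
One of the runs has $m\sim m_*$ and $s=\lfloor Z/m\rfloor$. The rounding lowers $Z$
by at most $m=o(G)$, and $T$ grows by $O(\log Z_0)$. Part I of the proof below
applies to this run.
\end{remark}

\section{Proofs}\label{proofs}

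For a pixel $Q$ and $0<\eta<1$, define
\[
\Gamma=\int f(1-f)\,dx,\qquad \Gamma_\eta=\int f\,\one\{f\le1-\eta\}\,dx .
\]
Both measure how much of the signal falls on $Q$ while $Q$ is only partly covered.

\subsection*{Part I. Performance of the algorithm}

\begin{lemma}\label{geom}
Consider square grids with $m\to\infty$. The following hold uniformly in $x$, with
an accessibility constant depending only on $K$.
\begin{enumerate}
\item Under $\langle$D1$\rangle$ with $m-\lfloor m\rfloor\to0$, and under
$\langle$D2$\rangle$, at least $m^2-(\Pi/2+o(1))m$ pixels are accessible.
\item Under $\langle$D2$\rangle$,
$\lim_{\eta\to0}\liminf_m m\Gamma_\eta\ge\Pi/2$.
\item Under $\langle$D3$\rangle$, at least $m^2-Cm^\beta$ pixels are accessible,
and $\Gamma\ge cm^{\beta-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\langle$D1$\rangle$, the inner pixels form a rectangle with sides at least
$\lfloor m\rfloor-1$. Staircase paths along straight segments to $y$ show that all
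of them are accessible.

In a $C^1$ domain, all inner pixels are again accessible. Near any boundary point,
one of the four coordinate directions presents $K$ as the region above a
$2$-Lipschitz graph. Move an inner pixel in that direction for $\delta m$ steps,
with $\delta=\delta(K)$ small. After $j$ steps, all pixels within distance $j/3$
are inner. From there, or from any pixel that is not near the boundary, one reaches
$y$ in $O(m)$ steps inside a fixed compact subset of the object.

The number of inner pixels is $m^2-\sum f$, the sum being over non-inner pixels. To
estimate this sum, magnify the picture by $m$. For a half-plane with normal $\nu$,
let $g_\nu(d)$ be the covered fraction of a unit pixel whose centre is at signed
depth $d$. Put $w=|\nu_1|+|\nu_2|$. Then $0<g_\nu(d)<1$ exactly when $|d|<w/2$, and
$g_\nu(d)+g_\nu(-d)=1$. Hence
\begin{equation}\label{half}
\int_{-w/2}^{w/2}g_\nu=w/2 .
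\end{equation}

Fix $\varepsilon>0$ and a large $A$. Cut the magnified boundary into arcs with
lengths between $A$ and $2A$. As $m\to\infty$, each arc is within $o(1)$ of its
tangent at any of its points. Up to $O(1)$ for its ends, its contribution to
$\sum f$ is thus at most the sum of
\[
(g_\nu(d)+\varepsilon)\,\one\{|d|<w/2+\varepsilon\}
\]
over the pixels along the corresponding tangent segment. Per unit length, this sum
is bounded for all slopes. For an irrational slope, Weyl's equidistribution theorem
and (\ref{half}) show that it is $w/2+O(\varepsilon)+o(1)$ as $A\to\infty$,
uniformly in the position of the segment. Average over the point of tangency and
sum over the arcs. Let $m\to\infty$, then $A\to\infty$ by dominated convergence,
and then $\varepsilon\to0$. This gives $\sum f\le(\Pi/2+o(1))m$.

The same decomposition, with an integral over positions in place of the sum over
pixel centres, gives
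\[
\liminf_m m\Gamma_\eta\ge\int_{\partial K}\int_{\mathbb R}g_\nu\one\{g_\nu<1-\eta\}.
\]
By (\ref{half}), the right side increases to $\Pi/2$ as $\eta\to0$.

For statement 3 we use two standard properties of quasidiscs \citep{GH}. First,
each point of $K$ is joined to a fixed centre by a curve whose point at arc length
$l$ is at distance at least $cl$ from $\partial K$. If the starting point is at
distance at least $A/m$ from $\partial K$, the distance along the curve is at least
$c'(l+A/m)$. For a large constant $A$, a pixel path following the curve shows
accessibility. The remaining pixels meeting the object number $O(m^\beta)$.

Second, every disc of small radius $r$ centred on $\partial K$ contains a disc of
radius $cr$ in $K$ and another outside $K$. So $c\le f\le1-c$ whenever the centre
of the pixel is within $1/(4m)$ of the boundary. These positions have area at least
$cm^{\beta-2}$.
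\end{proof}

Steps 1--3 of Algorithm 1 take $O(N^2)$ operations. Suppose that $m\to\infty$,
$s=Z/m\to\infty$ and $Z=O(Z_0)$. By Lemma~\ref{null}, false detection has
probability at most $\alpha\to0$. Moreover, $T=Z_0^2/2+O(\log Z_0)$.

Suppose that at least $m^2-b$ pixels are accessible. Compare the contribution of
such a pixel to the cluster of $y$ with the largest possible weight $t_q^2/2$. If
the pixel is not joined to $y$, the shortfall is at most $s^2/2$. If it is joined
and has level $j<q$, the shortfall is at most $sv_j$. By Lemma~\ref{peierls} and
(\ref{v}), the expected shortfall is at most
\[
Cs^2\,\tail(v_1)+\sum_{j=1}^{q-1}sv_j\,\tail(v_{j+1})=o(s).
\]
By Markov's inequality, with probability tending to $1$ uniformly in $x$, the
cluster of $y$ has weight at least
\begin{equation}\label{weight}
(m^2-b)\frac{(s-v_q)^2}{2}-m^2s\ \ge\
\frac{Z^2}2-Z\Bigl(\frac{Zb}{2m^2}+(1+o(1))\,m\,v_q(s)\Bigr).
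\end{equation}
So if $Z\sim Z_0$, the algorithm is consistent provided that, for some fixed
$\varepsilon>0$,
\begin{equation}\label{suff}
Z-Z_0\ge(1+\varepsilon)\Bigl(\frac{Zb}{2m^2}+m\,v_q(s)\Bigr).
\end{equation}

For Theorem~\ref{main}(1), take $N=\lceil R\lfloor m_*\rfloor\rceil$; under
$\langle$D2$\rangle$, any $m\sim m_*$ will do. By Lemma~\ref{geom} and (\ref{v}),
the bracket in (\ref{suff}) is asymptotic to
$\Pi Z_0/(4m_*)+m_*G^2/Z_0=\sqrt\Pi\,G$.

For the first assertion of Theorem~\ref{rough}(3), take
\[
m\sim m_\beta:=\bigl(Z_0/\sqrt{\log_qZ_0}\bigr)^{1/(3-\beta)}.
\]
Both terms of the bracket are then $O(G_\beta)$.

For Theorem~\ref{rough}(1), note that $K$ contains connected $C^1$ domains of area
arbitrarily close to $1$. All pixels inside such a domain are accessible. Hence
$b/m^2$ can be made arbitrarily small, and (\ref{weight}) exceeds $T$.

\subsection*{Part II. Reduction of the lower bounds to one pixel}

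From now on, $Z_0\le Z\le2Z_0$ and $\lambda=Z^{-5/4}$. Consider one pixel with its
thresholds, and let $P_d=N(d,1)$, $d\ge0$, with expectation $E_d$. The likelihood
ratio of its value $X$ is $L=e^{dX-d^2/2}$. That of its level is
$\bar L=E_0(L\mid\text{level})$. Put
\[
D(d)=\frac1\lambda\log E_0\bar L^{1+\lambda},\qquad
\Delta(d)=\frac{(1+\lambda)d^2}2-D(d).
\]
By Jensen's inequality, $D\ge0$ and $\Delta\ge0$. The \emph{loss} of the pixel at
position $x$ is
\begin{equation}\label{loss}
\ell_Q(x)=\frac{(1+\lambda)s^2f}{2}-D(sf)
         =\frac{(1+\lambda)s^2}{2}f(1-f)+\Delta(sf),
\end{equation}
and its \emph{cost} is
\[
h(Q)=\frac1{Za}\int\ell_Q\,dx=\frac Z{s^2}\int\ell_Q\,dx .
\]

\begin{lemma}\label{mix}
If every pixel of the digitization has $h(Q)\ge Z-Z_0+2Z^{1/3}$, then detection is
impossible.
\end{lemma}

\begin{proof}
Let $H=Z(Z-Z_0)+2Z^{4/3}$ and $\ell=\sum_Q\ell_Q$. Then $\int\ell\ge R^2H$. Since
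$\sum_Qs^2f\le Z^2$, we also have $0\le\ell\le Z^2$. The admissible positions have
area at most $R^2$, and the other positions with $\ell>0$ have area $O(R)$. Hence
the set $B$ of admissible $x$ with $\ell(x)\ge H-Z$ satisfies $|B|\ge R^2/(2Z)$.
Let $\pi$ be the uniform law on $B$.

Let $\bar L_x$ be the likelihood ratio of all the levels under $\PP_x$. For
$x\in B$, independence and the bound $Z(Z-Z_0)\ge(Z^2-Z_0^2)/2$ give
\[
\frac1\lambda\log\EE_x\bar L_x^\lambda=\frac{(1+\lambda)Z^2}2-\ell(x)
\le\frac{Z_0^2}2-Z-Z^{4/3}
\]
for large $R$. Put $U=R^2e^{-Z}$. Markov's inequality yields
$\PP_x(\bar L_x>U)\le\exp(-Z^{1/12})$. So the truncated mixture
$M=\int\bar L_x\one\{\bar L_x\le U\}\,d\pi(x)$ has $\EE_0M\to1$.

Let $\omega(x,x')=\sum_Qs^2f(x)f(x')$. On each pixel, the untruncated Gaussian
likelihood ratios for $x$ and $x'$ both increase with $X_Q$. Their covariance given
the level is therefore nonnegative. It follows that
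$\EE_0\bar L_x\bar L_{x'}\le e^{\omega(x,x')}$. Also,
\[
\iint\omega\,d\pi\,d\pi\le|B|^{-2}\sum_Qs^2\le4Z^4/R^2 .
\]
For pairs with $\omega>1/Z$, we bound the expected product of the truncated ratios
by $U$. Thus
\[
\EE_0M^2\le e^{1/Z}+4UZ^5/R^2\to1 .
\]
So $M\to1$ in $L^1(\PP_0)$. The full mixture $\int\bar L_x\,d\pi$ is at least $M$
and has mean $1$, so it too tends to $1$ in $L^1$. This proves the lemma.
\end{proof}

\subsection*{Part III. What the thresholds lose}

\begin{lemma}\label{quant}
The following hold uniformly over all choices of $q$ thresholds and all
$\lambda\in(0,1]$ with $\lambda d^2\le1$.
\begin{enumerate}
\item For each $d_0$, we have $\Delta(d)\ge c(d_0)\,d^2$ when $d\le d_0$.
\item $\Delta(d)\ge(1-o(1))\,d\,v_q(d)$ as $d\to\infty$.
\item Fix $\eta\in(0,1/2)$. If some threshold is at most $(1-\eta)d$, then
$\Delta(d)/(d\,v_q(d))\to\infty$ as $d\to\infty$.
\end{enumerate}
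\end{lemma}

\begin{proof}
Let $I\subset(0,\infty)$ be an open interval containing no threshold. Put
$L_I=P_d(I)/P_0(I)\ge e^{-d^2/2}$ and
\[
J(I)=E_d\bigl[\one_I\log(L/L_I)\bigr]
    =P_d(I)\,\mathrm{KL}\bigl(P_d(\cdot\mid I)\,\|\,P_0(\cdot\mid I)\bigr),
\]
where $\mathrm{KL}$ is relative entropy. The level is a function of the observation
obtained by collapsing $I$ to a point. By Jensen's inequality and $e^u-1\ge u$,
\[
e^{\lambda D(d)}\le E_dL^\lambda-E_d\bigl[\one_I(L^\lambda-L_I^\lambda)\bigr]
\le E_dL^\lambda-\lambda e^{-1/2}J(I).
\]
Since $E_dL^\lambda=e^{\lambda(1+\lambda)d^2/2}\le e$, we obtain
\begin{equation}\label{gap}
\Delta(d)\ge e^{-3/2}J(I).
\end{equation}

For statement 1, choose such an $I\subset(0,1)$ of length $1/(q+1)$. The relative
entropy above equals $\int_0^du\operatorname{Var}_u(X\mid I)\,du$. For
$u,d\le d_0$, both this variance and $P_d(I)$ are bounded below.

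Now fix $\eta\in(0,1/2)$, and write $v_j=v_j(d)$. Put $r_0=\eta d$ and
$r_j=(1-\eta)v_j$ for $j\ge1$, so that $r_j=o(r_{j-1})$. Consider the $q$ disjoint
intervals
\[
I_j=(d-r_{j-1},\,d-r_j),\qquad 1\le j\le q .
\]

Suppose first that each of them contains a threshold. Then all thresholds lie in
$((1-\eta)d,\,d-r_q)$. Since $\bar L$ increases with the level,
$\bar L\le1/\tail(d-r_q)$. Hence $D(d)\le(d-r_q)^2/2+O(\log d)$, and
$\Delta(d)\ge(1-\eta-o(1))\,d\,v_q$.

Suppose instead that some $I_j$ contains no threshold. This is always the case in
statement 3. Let $I'=(d-2r_j,\,d-r_j)\subset I_j$. For large $d$,
\[
P_d(I')\ge e^{-(1-\eta)v_j^2/2}=v_{j-1}^{\eta-1},\qquad
P_0(I'\mid I_j)\le\frac{2\,\tail(d-2r_j)}{\tail(d-r_{j-1})}\le2e^{-dr_{j-1}/2}.
\]
The last step uses the fact that $\tail(t)e^{t^2/2}$ decreases. For any two laws,
$\mathrm{KL}(\mu\|\mu')\ge\mu(I')\log(1/\mu'(I'))-\log2$. As
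$r_{j-1}\ge\eta v_{j-1}$, we get
\[
J(I_j)\ge\tfrac12\eta\,d\,v_{j-1}^{\eta}-2 .
\]
Finally, $v_{j-1}^\eta/v_q\to\infty$. By (\ref{gap}), this proves statement 3.
Combining the two cases and letting $\eta\to0$ proves statement 2.
\end{proof}

\subsection*{Part IV. What the pixel shape loses}

Let $\xi,\xi'$ be independent uniform points of $Q$. Then
$\Gamma=\frac12\EE\,|K\triangle(K+\xi-\xi')|$. The function
$u\mapsto|K\triangle(K+u)|$ is subadditive and equals $2$ when
$\|u\|>\operatorname{diam}K$. It is therefore at least $c\min(\|u\|,1)$. Also,
$\PP(\|\xi-\xi'\|\le\sqrt a/2)\le\pi/4$. So for every pixel and every $K$,
\begin{equation}\label{gamma}
\Gamma\ge c\,\EE\min(\|\xi-\xi'\|,1)\ge c'\min(\sqrt a,1).
\end{equation}

\begin{lemma}\label{BM}
Let $K$ be convex. For all $A_0,\varepsilon>0$ there is an $\eta>0$ such that
$\Gamma_\eta\ge(2-\varepsilon)\sqrt a$ for every pixel with $a$ sufficiently small
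and $\Gamma\le A_0\sqrt a$.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1/4)$. By (\ref{gamma}) and Markov's inequality, some disc of radius
$A\sqrt a$, with $A=A(A_0,\tau)\ge1$, contains a part $Q'$ of $Q$ of area at least
$(1-\tau)a$. Let $g(x)$ be the covered fraction of $Q'$. Then
\[
f\ge(1-\tau)g,\qquad1-f\ge(1-\tau)(1-g),\qquad|\{0<g<1\}|\le CA\sqrt a .
\]
For any integer $n\ge1$, we have $g-g^n\le2n\eta$ where $g>1-2\eta$. Hence
\begin{equation}\label{power}
\frac{\Gamma_\eta}{1-\tau}\ge\int g\,\one\{g\le1-2\eta\}\,dx
\ge1-\int g^n\,dx-CAn\eta\sqrt a .
\end{equation}

Let $V$ be the convex hull of $n$ independent uniform points of $Q'$, and put
$F=\{x:V\subset K+x\}$. As $K$ is convex, $\int g^n=\EE|F|$. Since $V-F\subset K$,
the Brunn--Minkowski inequality gives $|F|\le(1-\sqrt{|V|})^2$.

We claim that for some $n=n(A,\tau)$, we have $|V|\ge(1-2\tau)a$ with probability
at least $1-\tau$. Cover the disc by $O(A^2/\delta^2)$ squares of side
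$\delta\sqrt a$. Those containing less than $\delta^3a$ of $Q'$ account for an area
$O(A^2\delta a)$ of $Q'$. For large $n$, with probability at least $1-\tau$, each of
the other squares contains a sample point. They then lie in the
$2\delta\sqrt a$-neighbourhood of $V$, whose area is $|V|+O(A\delta a)$. Taking
$\delta$ small proves the claim.

It follows that $1-\int g^n\ge(1-\tau)\bigl(2\sqrt{(1-2\tau)a}-a\bigr)$. In
(\ref{power}), choose first $\tau$, then $\eta$, and finally $a$ small.
\end{proof}

\subsection*{Part V. Conclusion of the lower bounds}

By Lemma~\ref{mix}, it suffices to bound the cost $h$ of the cheapest pixel of each
digitization. In doing so we may pass to subsequences. We use (\ref{loss}) together
with
\begin{equation}\label{bulk}
|\{f>1-\eta\}|\ge1-\Gamma_\eta\ge1-\Gamma/\eta .
\end{equation}

We always have $h\ge Z\Gamma/2$. If $s$ is bounded and $\Gamma\le1/4$, then
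(\ref{bulk}) with $\eta=1/2$ and Lemma~\ref{quant}(1) give $h\ge cZ$. Therefore
\begin{equation}\label{crude}
h\ge cZ\quad\text{if $s$ is bounded or $\Gamma$ is bounded away from $0$,}
\end{equation}
where $c$ depends on the bound. With (\ref{gamma}), this proves
Theorem~\ref{rough}(2).

Now let $s\to\infty$, $\Gamma\to0$ and $s\le Z^{5/8}$, so that $\lambda s^2\le1$.
The function $v_q$ is slowly varying. So (\ref{bulk}) and Lemma~\ref{quant}(2) give,
for every fixed $\eta$,
\begin{equation}\label{interior}
\frac Z{s^2}\int_{\{f>1-\eta\}}\ell_Q\,dx\ge(1-o(1))\frac{Z\,v_q(s)}s .
\end{equation}

Consider square grids under $\langle$D3$\rangle$. In view of (\ref{crude}), we may
assume that $m\to\infty$, $s\to\infty$ and $\Gamma\to0$. If $m\le m_\beta$, then
$h\ge Z\Gamma/2\ge cG_\beta$ by Lemma~\ref{geom}(3). If $m>m_\beta$, then
$s\le Z^{5/8}$. Since $v_q(s)/s$ is eventually decreasing, (\ref{interior}) gives
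$h\ge cG_\beta$ again. As $Z^{1/3}=o(G_\beta)$, Theorem~\ref{rough} is proved.

It remains to find the exact constants. Let $Z=Z_0+\kappa G$. If $h/G\to\infty$,
Lemma~\ref{mix} applies at once, so suppose that $h=O(G)$. Then $\Gamma=O(G/Z)$,
and (\ref{gamma}) gives $s=O(G)$. By (\ref{crude}), $s\to\infty$. By
(\ref{interior}), $s\ge cZ/G$. So (\ref{v}) applies, and a second use of
(\ref{interior}) gives $s\ge cG$. In summary,
\begin{equation}\label{scale}
cG\le s\le CG,\qquad Z\,v_q(s)\sim G^2,\qquad\Gamma=O(\sqrt a),\qquad a\to0 .
\end{equation}

Fix a small $\eta$. Eventually all thresholds exceed $(1-2\eta)s$. Otherwise,
Lemma~\ref{quant}(3) would apply to $d=sf$ throughout $\{f>1-\eta\}$, and would give
$h/G\to\infty$ along a subsequence.

Consequently, a partly covered pixel carries almost no information. Indeed, let
$f\le1-3\eta$ and $d=sf$. At level $0$ we have $\bar L\le1$. Applying Jensen's
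inequality at the other levels,
\[
e^{\lambda D(d)}\le1+E_d\bigl[L^\lambda\one\{X\ge t_1\}\bigr]
\le1+e\,\tail(\eta s/2).
\]
By (\ref{scale}), $D(d)$ is thus smaller than any power of $1/Z$. This gives
$D(sf)=o(s^2f)$ when $f\ge1/Z$. When $f<1/Z$, the same follows from
$D(sf)\le s^2f^2$. Hence $\ell_Q\ge(1-o(1))s^2f/2$ uniformly on $\{f\le1-3\eta\}$.
This set is disjoint from the one in (\ref{interior}), and so
\begin{equation}\label{final}
h\ge(1-o(1))\Bigl(\frac{Z\,\Gamma_{3\eta}}2+\frac{G^2}s\Bigr).
\end{equation}

Let $K$ be convex and the pixel arbitrary. Recall that $Z\sqrt a=s$. Since $\eta$ is
arbitrary, (\ref{scale}), (\ref{final}) and Lemma~\ref{BM} yield
\[
h\ge(1-o(1))\,(s+G^2/s)\ge(2-o(1))\,G .
\]
As $Z^{1/3}=o(G)$, Lemma~\ref{mix} proves Theorem~\ref{universal}.

For square grids, use Lemma~\ref{BM} under $\langle$D1$\rangle$ and
Lemma~\ref{geom}(2) under $\langle$D2$\rangle$. In both cases, (\ref{final}) becomes
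\[
h\ge(1-o(1))\Bigl(\frac{\Pi s}4+\frac{G^2}s\Bigr)
=(1-o(1))\,\frac{\sqrt\Pi\,G}2\Bigl(\frac{m_*}m+\frac m{m_*}\Bigr).
\]
The last bracket is at least $2$, and it is bounded away from $2$ when $m/m_*$ is
bounded away from $1$. Lemma~\ref{mix} now gives statements 2 and 3 of
Theorem~\ref{main}. \qed

\end{document}
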